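# Shots versus adaptive rounds in learning readout noise from an unknown quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous tomography estimates an $n$-qubit state and the noise matrix of a detector from the same data, up to one gauge parameter. We study how the cost of recovering the noise matrix depends on the number $R$ of adaptive rounds. Each shot applies an arbitrary noiseless unitary to one copy of the state, followed by a noisy computational-basis measurement. Let $d=2^n$, and let $\lambda$ be a lower bound on a gauge-invariant signal strength. For $1\le R\le n$ and a small constant relative error in a weighted Frobenius norm, we show that
$$O\big(\sqrt R\; d^{\,5/2+1/(4R-2)}/\lambda\big)$$
shots suffice. For $\lambda\le 1/(16d)$, large $n$, and batch sizes fixed in advance, we prove a matching lower bound. In that range no number of rounds improves on the order $\sqrt n\,d^{5/2}/\lambda$, and we also determine the optimal dependence on the error. The same methods show that, with an unknown weak detector, adaptivity saves a factor $\Omega((d/n)^{1/4})$ in constant-error trace-norm tomography of states of rank about $\sqrt{nd}$. With an ideal detector, adaptivity is known to save at most a constant factor.

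## 1 Introduction

State tomography requires a calibrated detector, and detector calibration requires known states. Jayakumar, Chessa, Coffrin, Lokhov, Vuffray and Misra [1] showed that trusted unitaries break this circle for arbitrarily correlated readout noise. The state $\rho$ and the noise matrix $A$ are then determined up to a single gauge parameter. They also gave a finite-shot algorithm based on Clifford circuits, and noted that it becomes cheaper when only $A$ is wanted. They proved no sample lower bound. Citing the $\Theta(8^n)$ cost of noiseless tomography, they expected little room for improvement in the dependence on $n$.

Joint estimation with trusted unitaries was also studied in [2, 3], and blind tomography with a sparse calibration model in [4]. With trusted probe states, optimal error bounds for detector tomography are given in [5], and a two-step adaptive scheme in [6]. With an ideal detector, single-copy tomography of rank-$r$ states in dimension $d$ costs $\Theta(dr^2/\epsilon^2)$ in trace norm, with or without adaptivity [7, 8, 9]. Adaptivity can help for infidelity [7] and for structured states under restricted measurements [10]. Its limits under detector noise are examined in [11]. We are not aware of earlier matching bounds for learning an arbitrary noise matrix from an unknown state.

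We find that the cost of this task depends sharply on the number of adaptive rounds. Fix a small relative error and a signal strength $\lambda\le1/(16d)$, both defined in Sec. 2. For large $n$, the optimal number of shots is as follows, up to constant factors.

| Resources | Shots |
|---|---|
| One round | $d^{3}/\lambda$ |
| Two rounds | $d^{8/3}/\lambda$ |
| Three rounds | $d^{13/5}/\lambda$ |
| $n$ or more rounds | $\sqrt n\,d^{5/2}/\lambda$ |
| Known state | $d^{2}/\lambda$ |

In the same range, protocols restricted to Clifford circuits cannot beat the first row, however adaptive they are. The unrestricted adaptive protocols recover the noise matrix from too few shots to learn the state.

Our algorithm is a noisy power iteration in the spirit of [12, 13], run with two different kinds of shots. The lower bound tracks the growth of information from round to round, as was done for matrix queries in [14, 15]. It uses the comparison between mutual and Fisher information from [16], which was applied to tomography in [9]. The main new ingredient is a Fisher information bound for adaptive experiments in which the detector has been averaged out.

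The sections are organized as follows.

- Sec. 2 defines the signal strength, the error and the protocols.
- Sec. 3 states the trade-off and describes the algorithm and the lower bound.
- Sec. 4 uses a rank prior to fix the gauge, and shows that adaptivity also helps to recover the state.
- Sec. 5 discusses limitations and open questions.

The proofs are in the appendices.

## 2 Setting and notation

### 2.1 Measurements and gauge

Let $d=2^n$. The unknowns are a state $\rho$ on $\mathbb C^d$ and a column-stochastic $d\times d$ matrix $A$. A *shot* applies a chosen unitary $U$ to a fresh copy of $\rho$ and returns $k\in[d]$ with probability
$$\tilde y_k(U)=\sum_i A_{ki}\,(U\rho U^\dagger)_{ii}.$$
As in [1], the unitaries are noiseless. Define
$$\sigma=\rho-I/d,\qquad a_k=\sum_iA_{ki},\qquad B_{ki}=A_{ki}-a_k/d .$$
Then $\tilde y_k(U)=a_k/d+\sum_iB_{ki}(U\sigma U^\dagger)_{ii}$. The gauge transformation of [1] is $(\sigma,B)\mapsto(\sigma/\alpha,\alpha B)$, with $a$ unchanged.

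The vector $a/d$ is the outcome distribution under a uniformly random permutation of the basis, so it is easy to estimate. Learning $A$ up to gauge therefore means learning the line spanned by $B$.

### 2.2 Signal strength and error

Unmarked norms and inner products are Euclidean or Frobenius. For a real $d\times d$ matrix $X$, put
$$\|X\|_A^2=\sum_{k,i}\frac{X_{ki}^2}{\max(1,a_k)} .$$
This is the Frobenius norm when $A$ is doubly stochastic. We use two gauge-invariant quantities, the *signal strength* and the *relative error*:
$$\Lambda(\rho,A)=\|\sigma\|^2\,\|B\|_A^2,\qquad \operatorname{err}(\hat B)=\min_{c\in\mathbb R}\frac{\|c\hat B-B\|_A}{\|B\|_A}.$$

We always have $\Lambda\le d$, and $\Lambda>0$ is equivalent to Conditions 1 and 2 of [1]. For doubly stochastic $A$, the product $\|\rho\|_{\rm mix}^2\|A\|_{\rm uni}^2$ used in [1] is a lower bound on $\Lambda$. That product never exceeds $1/d$.

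### 2.3 Rounds

An *$R$-round protocol* takes its shots in $R$ batches whose sizes are fixed in advance. The unitaries in a batch may depend on private randomness and on all earlier batches. One round means no adaptivity, and batches of size one give full adaptivity.

Let $N_R(\lambda,\tau)$ be the least number of shots with which an $R$-round protocol achieves $\operatorname{err}(\hat B)\le\tau$ with probability at least $2/3$ for every pair with $\Lambda(\rho,A)\ge\lambda$.

Throughout, $n$ exceeds a sufficiently large absolute constant. The symbols $c,C,\lesssim,\gtrsim$ refer to positive absolute constants.

## 3 Learning the noise matrix: complexity and algorithm

### 3.1 Sample complexity

With $R_*=\min(R,n)$, define
$$\gamma_R(\tau)=\sqrt{R_*}\left(\frac{\sqrt d}{\tau^2}\right)^{\frac1{2R_*-1}}+\frac1\tau+\frac1{\sqrt d\,\tau^2}.$$

**Theorem 1 (Shots versus rounds).** *There is an absolute constant $\tau_0>0$ such that the following hold for every $R\ge1$.*

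1. *If $0<\lambda\le d$ and $0<\tau\le1$, then $N_R(\lambda,\tau)\le C\,\gamma_R(\tau)\,d^{5/2}/\lambda$.*
2. *If $0<\lambda\le 1/(16d)$ and $0<\tau\le\tau_0$, then $N_R(\lambda,\tau)\ge c\,\gamma_R(\tau)\,d^{5/2}/\lambda$.*

The two parts are proved in Appendices B and C. No logarithmic factors are hidden. In the range of part 2 and at constant error, order $n$ rounds are thus necessary and sufficient to come within a constant factor of the fully adaptive optimum.

Corollary 1 of [1] uses a different loss. It gives entrywise error $\epsilon$ for $s_PB$, where $s_P$ is a normalized Pauli coefficient of $\rho$, at a cost that includes a term $\tilde O(d/\epsilon^2)$. Deducing $\operatorname{err}\le\tau$ from that guarantee requires $\epsilon\lesssim\tau\sqrt\Lambda/d$. In our loss it therefore gives at best $d^3/(\Lambda\tau^2)$, the one-round rate. We make no optimality claim for the entrywise loss.

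**Corollary 1.** *Let $\lambda\le1/(16d)$ and $\tau\le\tau_0$.*

1. *If $\rho$ is known, the optimal number of shots is $\Theta(d^2/(\lambda\tau^2))$.*
2. *If $\rho$ is unknown and the unitaries come from a fixed set of size at most $e^d$, then $\Omega(d^3/(\lambda\tau^2))$ shots are needed for any number of rounds. This applies to the Clifford group.*
3. *On the ensemble used for Theorem 1(2), every Hermitian $\hat M$ of unit norm computed from $N$ adaptive shots satisfies $\mathbb E\langle\hat M,\sigma\rangle^2/\|\sigma\|^2\lesssim d^{-2}+\lambda N/d^3$.*

Part 2 parallels the bound of [17] for state tomography with a restricted set of measurements. At the fully adaptive optimum with constant $\tau$, the bound in part 3 is $O(\sqrt{n/d})$, so the state remains almost entirely unknown.

> **Running example.** Let $\rho$ consist of one pure qubit and $n-1$ maximally mixed qubits, rotated by an unknown unitary. Let the detector be promised only to satisfy $\|B\|_A^2\ge1/16$, so that $\lambda=1/(16d)$. At small constant error, the cost is $\Theta(2^{4n})$ with one round, $\Theta(2^{11n/3})$ with two, and $\Theta(\sqrt n\,2^{7n/2})$ with unlimited adaptivity. If the rotation is known, the cost is $\Theta(2^{3n})$.

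### 3.2 The algorithm

Let $\mathcal W$ be the space of real $d\times d$ matrices with zero row sums, and write $W_k$ for the $k$-th row of $W$. The algorithm uses weights $\Omega=\operatorname{diag}(\omega_k)$ satisfying
$$\max(1,a_k)\le\omega_k\le3\max(1,a_k).\tag{1}$$
Put $G=\Omega^{-1/2}B\in\mathcal W$. We use two kinds of shots.

A *permutation shot in the basis $V$* applies $\Pi V$, where $\Pi$ is a uniformly random permutation matrix. From its outcome $k$ we form the linear map
$$Y(m)=(d-1)\,\omega_k^{-1/2}\,e_k(\Pi m)^{T}\in\mathcal W$$
on zero-sum vectors $m\in\mathbb R^d$.

A *Haar shot* applies a Haar-random unitary $U$. From its outcome $k$ we form the linear map
$$X(W)=(d^2-1)\,\omega_k^{-1/2}\,U^\dagger\operatorname{diag}(W_k)\,U$$
from $\mathcal W$ to the traceless Hermitian matrices.

Lemmas 1 and 2 show that, for $M=V^\dagger\operatorname{diag}(m)V$,
$$\mathbb E\,Y(m)=\langle M,\sigma\rangle\,G,\qquad \mathbb E\,X(W)=\langle G,W\rangle\,\sigma .$$
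A guess for the state thus gives a guess for the detector, and conversely. Below, a bar denotes a batch average.

Assume $R\le n$. Set $\gamma=C_0\gamma_R(\tau)$ for a large constant $C_0$, and $N=\lceil\gamma d^{5/2}/\lambda\rceil$.

**Step 1: Estimating the weights.** Take $Cnd$ permutation shots in the standard basis. Let $\hat a_k$ be $d$ times the frequency of outcome $k$, and set $\omega_k=2\max(1,\hat a_k)$.

**Step 2: Finding a starting point.** Draw one Haar-random $V_0$. In this basis take a batch of $N$ permutation shots, with average $\bar Y$. Take $n$ further batches of size $\lceil N/n\rceil$, with averages $\bar Y_0,\dots,\bar Y_{n-1}$. Starting from a uniformly random zero-sum unit vector $m_0$, compute the unit vectors
$$m_{j+1}\propto\bar Y^*\,\bar Y_j(m_j).$$
Set $M_0=V_0^\dagger\operatorname{diag}(m_n)V_0$.

**Step 3: Amplifying the overlap.** Take one batch of $N$ Haar shots, with average $\bar X$. For $j=0,\dots,R-2$:

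- take $\lceil N/R\rceil$ fresh permutation shots in an eigenbasis of $M_j$;
- evaluate their average map at the eigenvalue vector of $M_j$, obtaining $W^{(j)}$;
- let $M_{j+1}\propto\bar X(W^{(j)})$ have unit norm.

**Step 4: Estimating the noise matrix.** Compute $W^{(R-1)}$ from $M_{R-1}$ in the same way, using $N$ fresh shots. Return $\hat B=\Omega^{1/2}W^{(R-1)}$.

If a vector to be normalized is zero, the previous iterate is kept. The total number of shots is $O(N)$.

We use $V_0$ as the eigenbasis of $M_0$, and it is known before any outcome is seen. Hence Steps 1 and 2, the Haar batch, and the shots for $W^{(0)}$ all fit in round 1. The shots for $W^{(j)}$ are taken in round $j+1$, so the protocol has $R$ rounds.

Step 2 reaches a squared overlap with $\sigma/\|\sigma\|$ of order at least $1/d$. Each pass through Step 3 multiplies it by about $\gamma^2/R$, until it saturates. Reusing the Haar batch is what makes this gain $\gamma^2/R$ rather than $\gamma^2/R^2$.

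### 3.3 Outline of the lower bound

We draw both the detector and the eigenbasis of the state at random. Shot $t$ then probes the detector with a vector $x_t$, formed from the diagonal of $U_t\sigma U_t^\dagger$. The proof combines three estimates.

1. Learning the detector requires $\sum_t\mathbb E\|x_t\|^2\gtrsim d^2/\tau^2$.
2. A protocol holding $I$ nats of information about the state can achieve only $\mathbb E\|x_t\|^2\lesssim(\lambda/d)(1+I/d)$.
3. Because the detector is unknown, information about the state comes from pairs of shots. In a protocol with $N$ shots, the first $m$ give $I\lesssim(\lambda N/d^3)\sum_{t\le m}(\mathbb E\|x_t\|^2+\lambda/d)$.

The last two estimates limit the growth per round to the order that the algorithm attains.

## 4 Prior information on the rank: recovering the state

A rank bound $r\le d/4$ fixes the gauge. We can first calibrate the detector by Theorem 1 and then estimate the state.

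**Theorem 2 (Adaptivity helps state recovery).** *Suppose $\operatorname{rank}\rho\le r\le d/4$ and $\|B\|_A^2\ge\chi>0$, with $\rho$ and $A$ otherwise unknown.*

1. *For $0<\epsilon\le1$, an $n$-round protocol achieves $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$ using*
$$O\!\left(\frac{\sqrt n\,d^{5/2}r}{\chi}+\frac{d^2r^2}{\chi\epsilon^2}\right)\text{ shots.}$$
2. *For $\chi=1/16$ and $\epsilon=1/4$, every one-round protocol with this guarantee needs $\Omega(d^{5/2}r^{3/2})$ shots.*

The proof is in Appendix D. For $r=\lceil\sqrt{nd}\,\rceil$, $\chi=1/16$ and $\epsilon=1/4$, the two bounds are $O(nd^3)$ and $\Omega(n^{3/4}d^{13/4})$. Their ratio is of order $(d/n)^{1/4}$, which is exponential in the number of qubits.

## 5 Discussion

For $\lambda\le1/(16d)$ and small error, we have determined the cost of learning readout noise from an unknown state, for every number of rounds. At constant error, not knowing the state costs a factor of order $d$ without adaptivity, and $\sqrt{nd}$ with full adaptivity.

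The upper bound also holds for stronger signals, but we have not proved it optimal there. Nor have we proved Theorem 2(1) optimal, and its final estimator uses an exhaustive search. The classical processing in Theorem 1 needs only averages, matrix products and diagonalizations.

Our protocols use general unitaries. Corollary 1(2) shows that, in the range of the lower bound, polynomial-size circuits over a finite gate set cannot improve on the one-round rate. It would be interesting to identify priors on the state under which small circuits retain the adaptive gain.

## Appendix A. Standard facts

**Fact 1 (Haar moments).** Write $H^0$ for the traceless part of $H$. For Haar-random $U$ in dimension $e$ and Hermitian $D,H$, the variable $\operatorname{Tr}(DUHU^\dagger)$ has mean $\operatorname{Tr}D\operatorname{Tr}H/e$. The covariance of two such variables is $\langle D^0,D'^0\rangle\langle H^0,H'^0\rangle/(e^2-1)$.

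For a uniform unit vector $u\in\mathbb C^d$ and nonzero traceless $H$,
$$\mathbb E\langle u|H|u\rangle^2=\frac{\|H\|^2}{d(d+1)},\qquad
\mathbb E\,\langle u|\rho|u\rangle\langle u|H|u\rangle^2=\frac{\|H\|^2+2\operatorname{Tr}\rho H^2}{d(d+1)(d+2)}\le\frac{3\|H\|^2}{d^3}.$$
The variable $\langle u|H|u\rangle$ is a linear function of a uniform point of a simplex, so it is log-concave. A centered log-concave variable with standard deviation $\varsigma$ has density at most $1/\varsigma$ and fourth moment $O(\varsigma^4)$ [18].

**Fact 2 (Log-Sobolev inequalities).** Haar measure on $\mathcal U(d)$, with the Frobenius metric, satisfies $\operatorname{Ent}f^2\le(12/d)\,\mathbb E\|\nabla f\|^2$. Every $L$-Lipschitz $f$ satisfies $\Pr(f\ge\mathbb Ef+t)\le e^{-dt^2/(12L^2)}$ [19].

The uniform measure on a cube of side $h$ satisfies $\operatorname{Ent}f^2\le2h^2\,\mathbb E\|\nabla f\|^2$, because it is an $h$-Lipschitz image of the standard Gaussian measure [20].

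**Fact 3 (Information inequalities).** Let $\mathcal T$ be a finite-valued observation with likelihood $P(\mathcal T|\theta)$, and let $I=I(\theta;\mathcal T)$. Let $\theta'$ be an independent copy of $\theta$.

- (a) If the likelihood is smooth and positive and the prior satisfies $\operatorname{Ent}f^2\le\ell\,\mathbb E\|\nabla f\|^2$, then $I\le(\ell/4)\,\mathbb E\|\nabla_\theta\log P\|^2$.
- (b) For bounded $\psi$, $\ \mathbb E\,\psi(\theta,\mathcal T)\le I+\ln\mathbb E\,e^{\psi(\theta',\mathcal T)}$.
- (c) If $\Pr((\theta',\mathcal T)\in E)\le q$, then $\Pr((\theta,\mathcal T)\in E)\ln(1/q)\le I+\ln2$.

For (a), take $f^2=P(\mathcal T|\cdot)$ and sum over $\mathcal T$; see [16]. Part (b) is the Donsker–Varadhan inequality, which we use as in [21]. Part (c) is Fano's inequality, and follows from (b) with $\psi=\ln(1/q)\mathbf 1_E$.

**Fact 4 (Freedman's inequality [22]).** A martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $v$, exceeds $t$ with probability at most $\exp(-t^2/(2v+2t/3))$.

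## Appendix B. Upper bound: proof of Theorem 1(1)

### B.1 Moments of the two estimators

Assume (1). Define a positive semidefinite operator $\Delta$ on $\mathcal W$ by
$$\langle W,\Delta W\rangle=\sum_{k,i}\frac{A_{ki}}{\omega_k}W_{ki}^2 .$$
Then $\|\Delta\|_{\rm op}\le1$ and $\operatorname{Tr}\Delta\le d$.

**Lemma 1 (Permutation shots).** *Let $p$ be the diagonal of $V\rho V^\dagger$. Let $m$ be a zero-sum unit vector, $M=V^\dagger\operatorname{diag}(m)V$, and $q(m)=\sum_jp_jm_j^2$. Then $\mathbb E\,Y(m)=\langle M,\sigma\rangle G$, and for $W\in\mathcal W$,*
$$\mathbb E\langle W,Y(m)\rangle^2\le2\|W\|^2+d\,q(m)\,\langle W,\Delta W\rangle .$$

*Proof.* Given $\Pi$, the outcome has distribution $A\Pi p$. The mean follows from $\langle p,m\rangle=\langle M,\sigma\rangle$ and
$$\mathbb E\,\Pi p\,m^T\Pi^T=\frac{\langle p,m\rangle}{d-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}{d}\Big).$$
The second moment equals
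$$(d-1)^2\sum_{k,i}\frac{A_{ki}}{\omega_k}\,\mathbb E\big[(\Pi p)_i\langle W_k,\Pi m\rangle^2\big].$$
Condition on $\Pi e_j=e_i$, an event of probability $1/d$. Then $(\Pi p)_i=p_j$, and the other $d-1$ coordinates are permuted uniformly. So $\langle W_k,\Pi m\rangle$ has conditional mean $\frac d{d-1}W_{ki}m_j$ and conditional variance at most $\|W_k\|^2/(d-2)$.

The squared means contribute $d\,q(m)\langle W,\Delta W\rangle$. Since $a_k\le\omega_k$, the variances contribute at most $\frac{(d-1)^2}{d(d-2)}\|W\|^2\le2\|W\|^2$. ∎

**Lemma 2 (Haar shots).** *For $W\in\mathcal W$ and traceless Hermitian $H$,*
$$\mathbb E\,X(W)=\langle G,W\rangle\sigma,\qquad\mathbb E\langle H,X(W)\rangle^2\lesssim d\,\|H\|^2\|W\|^2 .$$

*Proof.* The mean follows from the covariance formula in Fact 1. The second moment equals
$$(d^2-1)^2\sum_{k,i}\frac{A_{ki}}{\omega_k}\,\mathbb E\Big[(U\rho U^\dagger)_{ii}\,\big(\operatorname{Tr}\operatorname{diag}(W_k)UHU^\dagger\big)^2\Big].$$
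Condition on $u=U^\dagger e_i$ and apply Fact 1 on $u^\perp$. The trace has conditional mean $\frac d{d-1}W_{ki}\langle u|H|u\rangle$ and conditional variance at most $\|W_k\|^2\|H\|^2/(d(d-2))$.

By the third-moment formula and $\mathbb E\langle u|\rho|u\rangle=1/d$, the displayed expectation is $O(\|W_k\|^2\|H\|^2/d^3)$. Sum over $i$ and $k$, using $a_k\le\omega_k$. ∎

### B.2 Power iteration with a reused matrix

**Lemma 3.** *Let $\mathcal H$ be a Euclidean space, and let $h\in\mathcal H$ and $g\in\mathcal W$ be unit vectors. Let $T=hg^*+\mathcal E$ be a random linear map from $\mathcal W$ to $\mathcal H$ such that, for every $W$,*
$$\mathbb E\langle h,\mathcal EW\rangle^2\le s\|W\|^2,\qquad\mathbb E\|\mathcal EW\|^2\le Ds\|W\|^2 .$$
*Starting from a fixed unit vector $M_0$, define unit vectors*
$$M_{j+1}\propto T\big(\langle M_j,h\rangle g+\xi_j\big).$$
*Suppose that, given $T$ and the past, $\xi_j$ is centered with covariance at most $\Sigma$. Here $\Sigma$ is deterministic, $\|\Sigma\|_{\rm op}\le u$ and $\operatorname{Tr}\Sigma\le v$. Put*
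$$\phi_j=\langle M_j,h\rangle^{-2},\qquad \alpha=u+Dsv,\qquad\beta=u+sv,\qquad F=1+Ds .$$
*If $s$, $\alpha$ and $\beta(\phi_0+JF)$ are below a small absolute constant, then with probability at least $0.95$,*
$$\phi_J\le C\big((C\alpha)^J\phi_0+F\big).$$

*Proof.* Expanding $\Sigma$ in an eigenbasis gives $\mathbb E\operatorname{Tr}(T\Sigma T^*)\le2\alpha$ and $\mathbb E\langle T^*h,\Sigma T^*h\rangle\le2\beta$. Also $\mathbb E\|Tg\|^2\le2F$ and $\Pr(\langle h,Tg\rangle<1/2)\le4s$. By Markov's inequality there is an absolute $C_1$ such that, with probability at least $0.98$,
$$\langle h,Tg\rangle\ge\tfrac12,\quad\|Tg\|^2\le C_1F,\quad\operatorname{Tr}(T\Sigma T^*)\le C_1\alpha,\quad\langle T^*h,\Sigma T^*h\rangle\le C_1\beta .$$
Fix such a $T$.

Write $\kappa_j=\langle M_j,h\rangle$, and call step $j$ *good* if $|\langle h,T\xi_j\rangle|\le|\kappa_j|/4$. Given the past, step $j$ fails to be good with probability at most $16C_1\beta\phi_j$. After a good step,
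$$\phi_{j+1}\le16\,\phi_j\,\|T(\kappa_jg+\xi_j)\|^2 .$$
Given the past, the right side has expectation at most $16C_1(F+\alpha\phi_j)$.

Let $E_j=\mathbb E[\phi_j\mathbf 1\{\text{steps }0,\dots,j-1\text{ are good}\}]$. Then $E_{j+1}\le16C_1(F+\alpha E_j)$. When $16C_1\alpha\le1/2$, this gives
$$E_j\le(16C_1\alpha)^j\phi_0+32C_1F .$$
Some step before $J$ fails with probability at most
$$16C_1\beta\sum_{j<J}E_j\le16C_1\beta(2\phi_0+32C_1JF)\le0.02 .$$
The event that all steps are good and $\phi_J>100E_J$ has probability at most $0.01$. ∎

### B.3 Analysis of the algorithm

We may assume $R\le n$. Since $\gamma_R(\tau)^2\ge R\,2^{n/(2R)}\ge n/2$, we have
$$\gamma\ge C_0\sqrt{n/2}.\tag{2}$$
The implied constants below do not depend on $C_0$.

**Step 1.** Each outcome $k$ has probability $a_k/d$. By Chernoff's bound, with probability at least $0.99$ we have $|\hat a_k-a_k|\le\frac12\max(1,a_k)$ for all $k$. This implies (1), and hence $\|G\|^2\ge\|B\|_A^2/3$. Fix such weights.

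**Step 2.** Let $p$ be the diagonal of $V_0\rho V_0^\dagger$, and let $\bar p=p-\mathbf 1/d$. With probability at least $0.97$,
$$\|\bar p\|^2\gtrsim\frac{\|\sigma\|^2}d,\qquad\sum_jp_j\bar p_j^2\lesssim\frac{\|\sigma\|^2}{d^2},\qquad\max_jp_j\lesssim\frac nd .\tag{3}$$

For the first bound, Fact 1 gives $\Pr(|\bar p_j|\le t\varsigma)\le2t$ with $\varsigma^2=\|\sigma\|^2/(d(d+1))$. So at least half of the $|\bar p_j|$ exceed $t\varsigma$, except with probability $4t$. The second bound follows from Fact 1 and Markov's inequality. For the third, $p_j$ is a convex combination of $\mathrm{Beta}(1,d-1)$ variables. Thus $\mathbb E\,e^{(d-1)p_j/2}\le2$, and a union bound applies.

Fix $V_0$ satisfying (3). We apply Lemma 3 on the zero-sum vectors, with
$$h=\frac{\bar p}{\|\bar p\|},\qquad g=\frac G{\|G\|},\qquad\Lambda_1=\|\bar p\|^2\|G\|^2\gtrsim\frac\lambda d,\qquad T=\frac{\bar Y^*}{\sqrt{\Lambda_1}} .$$
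We also divide each $\bar Y_j(m_j)$ by $\sqrt{\Lambda_1}$. These rescalings do not change the iterates.

By Lemma 1, every zero-sum unit vector $m$ satisfies
$$\mathbb E\langle m,\mathcal EW\rangle^2\le\frac{2+d\,q(m)}{N\Lambda_1}\|W\|^2 .$$
By (3), $q(h)\lesssim1/d$. The sum of $q(m)$ over an orthonormal basis is at most $1$. Hence we may take $D=d$ and $s\lesssim1/(\gamma d^{3/2})$.

For the fresh batches we use $q(m)\le\max_jp_j$ and take
$$\Sigma=\frac n{N\Lambda_1}\Big(2I+d\,(\max_jp_j)\,\Delta\Big),\qquad u\lesssim\frac{n^2}{\gamma d^{3/2}},\qquad v\lesssim\frac{n\sqrt d}\gamma .$$
The random start has $\phi_0\lesssim d$ with probability at least $0.99$. Then $F\lesssim1$ and
$$\alpha+\beta(\phi_0+nF)\lesssim\frac{n^2}{\gamma\sqrt d}+\frac n{\gamma^2}.$$
By (2), a large $C_0$ makes this arbitrarily small. In particular, Lemma 3 applies with $C\alpha\le1/2$ and gives $\phi_n\lesssim2^{-n}d+1\lesssim1$. Therefore
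$$\langle M_0,\sigma\rangle^2=\langle m_n,\bar p\rangle^2\gtrsim\|\sigma\|^2/d .\tag{4}$$

**Step 3.** Fix $M_0$ satisfying (4). We apply Lemma 3 on the traceless Hermitian matrices, with the same $g$ and
$$h=\frac\sigma{\|\sigma\|},\qquad\Lambda_2=\|\sigma\|^2\|G\|^2\ge\frac\lambda3,\qquad T=\frac{\bar X}{\sqrt{\Lambda_2}},\qquad J=R-1 .$$
Each $W^{(j)}$ is likewise divided by $\sqrt{\Lambda_2}$. Lemma 2 gives $D=d^2$ and $s\lesssim1/(\gamma d^{3/2})$. Since $q(m)\le1$ in every basis, Lemma 1 allows
$$\Sigma=\frac R{N\Lambda_2}(2I+d\Delta),\qquad u\lesssim\frac R{\gamma d^{3/2}},\qquad v\lesssim\frac R{\gamma\sqrt d}.$$
It follows that
$$\alpha\lesssim\frac R{\gamma^2}+\frac R{\gamma d^{3/2}},\qquad\beta\lesssim\frac R{\gamma d^{3/2}},\qquad F\lesssim1+\frac{\sqrt d}\gamma,\qquad\phi_0\lesssim d .$$
By (2) and $R\le n$, the hypotheses of Lemma 3 hold for large $C_0$. Moreover $C\alpha\le\max(C_2R/\gamma^2,\,1/d)$ for an absolute constant $C_2$. Thus, with probability at least $0.95$,
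$$\phi_{R-1}\lesssim d\Big(\frac{C_2R}{\gamma^2}\Big)^{R-1}+1+\frac{\sqrt d}\gamma .\tag{5}$$

**Step 4.** By Lemma 1, $W^{(R-1)}=\langle M_{R-1},\sigma\rangle G+\xi$ with $\mathbb E\|\xi\|^2\le3d^2/N$. By (1),
$$\|W\|^2\le\|\Omega^{1/2}W\|_A^2\le3\|W\|^2\quad\text{for all }W.\tag{6}$$
So, with probability at least $0.95$,
$$\operatorname{err}(\hat B)^2\lesssim\frac{d^2\,\phi_{R-1}}{N\lambda}.\tag{7}$$
Substituting (5) gives
$$\operatorname{err}(\hat B)^2\lesssim\frac{\sqrt d}\gamma\Big(\frac{C_2R}{\gamma^2}\Big)^{R-1}+\frac1{\gamma\sqrt d}+\frac1{\gamma^2}.$$
If $C_0^2\ge\max(1,C_2)$, each term is at most $\tau^2/C_0$ by the definition of $\gamma_R$. Hence $\operatorname{err}(\hat B)\le\tau$ for large $C_0$. The failure probabilities sum to at most $0.2$. ∎

## Appendix C. Lower bound: proofs of Theorem 1(2) and Corollary 1

### C.1 A random detector

Let $K=d/2$. Label outputs by $(k,y)$ and inputs by $(j,z)$, with $k,j\in[K]$ and $y,z\in\{\pm1\}$. Draw $b$ uniformly from $[-\frac12,\frac12]^{K\times K}$, independently of the state, and set
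$$A_{(k,y),(j,z)}=\frac{1+yz\,b_{kj}}d .$$
This matrix is doubly stochastic, and $\|B\|_A^2=\|b\|^2/K^2$. Since $\mathbb E\,b_{kj}^2=1/12$, we have $\|B\|_A^2\ge1/16$ with probability at least $0.9$.

In each application below, a valid protocol therefore succeeds with probability at least $0.6$ under the prior. We fix its private randomness so that this remains true. Each $U_t$ is then a function of earlier outcomes.

Define $L_U$, from Hermitian matrices to $\mathbb R^K$, by
$$(L_UH)_j=\sum_zz\,(UHU^\dagger)_{(j,z),(j,z)} .$$
Its adjoint is $L_U^*w=U^\dagger\operatorname{diag}(zw_j)U$, so $\|L_U^*w\|^2=2\|w\|^2$. Write $L_t=L_{U_t}$ and $x_t=L_t\sigma=L_t\rho$. Then $\|x_t\|_1\le1$ and $\|x_t\|^2\le2\|\sigma\|^2$.

Let $b_k$ denote the $k$-th row of $b$. The first $m$ outcomes $\mathcal T_m=(k_t,y_t)_{t\le m}$ have likelihood
$$P(\mathcal T_m|\sigma,b)=d^{-m}\prod_{t\le m}(1+y_t\mu_t),\qquad\mu_t=\langle b_{k_t},x_t\rangle\in[-\tfrac12,\tfrac12].$$
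Given $\sigma$, $b$ and the past, the index $k_t$ is uniform. Put $\zeta_t=y_t/(1+y_t\mu_t)$. Conditionally also on $k_t$,
$$\mathbb E\,\zeta_t=0,\qquad\mathbb E\,\zeta_t^2\le\tfrac43,\qquad|\zeta_t|\le2 .\tag{8}$$

### C.2 Learning the detector requires strong probes

**Lemma 4.** *Let the state have any distribution, and let $\tau\le\tau_0$. If $\operatorname{err}(\hat B)\le\tau$ with probability at least $0.6$, then $\sum_t\mathbb E\|x_t\|^2\gtrsim d^2/\tau^2$.*

*Proof.* Let $C_3$ be a large constant, and take $\tau_0=1/C_3$. Partition the cube into equal cubical cells of side $h\in[C_3\tau,2C_3\tau]$. Condition on $\sigma$ and on the cell containing $b$.

The map $b\mapsto B$ is a multiple of a linear isometry. Projecting $\hat B$ onto its range shows that, on success, $b$ lies within distance $\tau\|b\|\le\tau K/2$ of a line determined by the transcript $\mathcal T$.

Inside one cell, the points this close to a given line lie in a cylinder of length $hK$ and radius $\tau K/2$. Its cross-section is a ball of dimension $K^2-1$ and volume at most $(C\tau)^{K^2-1}$. These points therefore fill at most a fraction
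$$K(C\tau/h)^{K^2-1}\le e^{-K^2}$$
of the cell. By Fact 3(c), $I(b;\mathcal T\mid\sigma,\text{cell})\ge0.6K^2-\ln2$.

On the other hand, $\nabla_b\log P=\sum_t\zeta_t\,e_{k_t}x_t^T$ is a sum of martingale differences. Facts 2 and 3(a) give
$$I(b;\mathcal T\mid\sigma,\text{cell})\lesssim h^2\sum_t\mathbb E\|x_t\|^2 .$$
Comparing the two bounds proves the lemma. ∎

### C.3 Fisher information with the detector averaged out

Let $P(\mathcal T_m|\sigma)=\mathbb E_b\,P(\mathcal T_m|\sigma,b)$, and define
$$\mathcal J_m(\sigma)=\mathbb E\big[\|\nabla_\sigma\log P(\mathcal T_m|\sigma)\|^2\,\big|\,\sigma\big].$$

**Lemma 5.** *For every adaptive protocol, every state, and every $N\ge\max(m,d^2)$,*
$$\mathcal J_m(\sigma)\le dm,\qquad\mathcal J_m(\sigma)\lesssim\frac Nd\sum_{t\le m}\Big(\mathbb E\big[\|x_t\|^2\,\big|\,\sigma\big]+\frac{\|\sigma\|^2}d\Big).$$

*Proof.* For a fixed transcript, the maps $L_t$ do not depend on $\sigma$ or $b$. Differentiating the likelihood gives
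$$\nabla_\sigma\log P(\mathcal T_m|\sigma)=\mathbb E\Big[\sum_t\zeta_tL_t^*b_{k_t}\,\Big|\,\mathcal T_m,\sigma\Big].$$
Jensen's inequality, (8) and $\|b_k\|^2\le K/4$ give the first bound.

*Passing to pairs of shots.* Let $\nu(w)=(\frac14-w^2)/2$. For $w$ uniform on $[-\frac12,\frac12]$, integration by parts gives Stein's identity $\mathbb E[wf(w)]=\mathbb E[\nu(w)f'(w)]$. Apply it to each coordinate of $b_{k_t}$ in
$$\nabla_\sigma P(\mathcal T_m|\sigma)=d^{-m}\sum_t\mathbb E_b\Big[y_t\,L_t^*b_{k_t}\prod_{s\ne t}(1+y_s\mu_s)\Big].$$
Let $\Theta_k=\operatorname{diag}(\nu(b_{kj}))_j$, so that $0\preceq\Theta_k\preceq I/8$. We obtain
$$\nabla_\sigma\log P(\mathcal T_m|\sigma)=\mathbb E[Z\mid\mathcal T_m,\sigma],\qquad Z=\sum_{s\ne t:\ k_s=k_t}\zeta_s\zeta_t\,L_t^*\Theta_{k_t}x_s .\tag{9}$$
It suffices to bound $\mathbb E\|Z\|^2$ for fixed $\sigma$ and $b$.

Group the terms by their later index. Then $Z=Z_1+Z_2$, where
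$$Z_1=\sum_t\zeta_t\,L_t^*\Theta_{k_t}u_{k_t,t},\qquad u_{k,t}=\sum_{s<t:\ k_s=k}\zeta_sx_s,$$
$$Z_2=\sum_t\zeta_t\,\Psi_{k_t,t}\,x_t,\qquad\Psi_{k,t}=\sum_{s<t:\ k_s=k}\zeta_sL_s^*\Theta_k .$$
Both are sums of martingale differences. Since $k_t$ is uniform given the past,
$$\mathbb E\|Z_1\|^2\lesssim\frac1K\sum_t\mathbb E\sum_k\|u_{k,t}\|^2\lesssim\frac mK\sum_s\mathbb E\|x_s\|^2 .\tag{10}$$
Let $\Psi_t$ be the stacked map $w\mapsto(\Psi_{k,t}w)_{k\in[K]}$. In the same way,
$$\mathbb E\|Z_2\|^2\lesssim\frac1K\sum_t\mathbb E\|\Psi_tx_t\|^2 .\tag{11}$$

*Controlling adaptivity.* The vector $x_t$ may depend on $\Psi_t$, so we bound $\|\Psi_t\|_{\rm op}$. Fix a unit vector $w\in\mathbb R^K$ and put $\Xi_t=\Psi_tw$.

The increment $\delta_t=\Xi_{t+1}-\Xi_t$ is conditionally centered and has norm at most $1$. It is supported on the single, uniformly random block $k_t$. Hence
$$\mathbb E\big[\langle\Xi_t,\delta_t\rangle^2\mid\text{past}\big]\le\|\Xi_t\|^2/K .$$
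Let $f_t=(N+\|\Xi_t\|^2)^{1/2}$. Concavity of the square root gives
$$f_{t+1}\le f_t+\frac{\langle\Xi_t,\delta_t\rangle}{f_t}+\frac1{2\sqrt N}.$$
Thus $\|\Xi_t\|$ is at most $\frac32\sqrt N$ plus a scalar martingale. This martingale has increments bounded by $1$ and total conditional variance at most $N/K$.

Since $N\ge K^2$, we have $\sqrt N\le N/K$. Fact 4 then gives, for $\ell\ge10$,
$$\Pr\big(\|\Xi_t\|>(\tfrac32+\ell)\sqrt N\big)\le e^{-\ell K}.$$
A union bound over a $\frac12$-net of the unit sphere, of size at most $5^K$, yields
$$\Pr\big(\|\Psi_t\|_{\rm op}>(3+2\ell)\sqrt N\big)\le e^{-\ell K/2}.$$
Integrating this tail shows that
$$\mathbb E\big[\|\Psi_t\|_{\rm op}^2\,\mathbf 1\{\|\Psi_t\|_{\rm op}>23\sqrt N\}\big]\lesssim Ne^{-K}.$$
Using $\|x_t\|^2\le2\|\sigma\|^2$ on the exceptional event, we conclude that
$$\mathbb E\|\Psi_tx_t\|^2\lesssim N\,\mathbb E\|x_t\|^2+N\|\sigma\|^2/d .$$
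Substitute this into (11), add (10), and average over $b$. ∎

### C.4 A random state

Let $\eta=\sqrt{16\lambda d}\le1$. Let $S$ be a fixed traceless diagonal matrix with entries $\pm1$. Draw $V$ from Haar measure and set
$$\rho=(I+\eta VSV^\dagger)/d .$$
Then $\|\sigma\|^2=16\lambda$, so $\Lambda\ge\lambda$ whenever $\|B\|_A^2\ge1/16$. The map $V\mapsto\sigma$ has Lipschitz constant at most $2\eta/d=8\sqrt{\lambda/d}$. Facts 2 and 3(a) therefore give
$$I(V;\mathcal T_m)\lesssim\frac\lambda{d^2}\,\mathbb E\,\mathcal J_m(\sigma).\tag{12}$$

**Lemma 6.** *For every shot $t$,*
$$\mathbb E\|x_t\|^2\lesssim\frac\lambda d\Big(1+\frac{I(V;U_t)}d\Big).$$

*Proof.* For fixed $U$, the function $V\mapsto\|L_U\sigma\|$ is $O(\sqrt{\lambda/d})$-Lipschitz. By Fact 1 its mean is at most $\sqrt{32\lambda/d}$. Put
$$\psi(V,U)=\frac{cd^2}\lambda\Big(\|L_U\sigma\|-\sqrt{32\lambda/d}\Big)_+^2 .$$
For small $c$, Fact 2 gives $\mathbb E_V\,e^{\psi(V,U)}\le2$ for every $U$. Fact 3(b) yields $\mathbb E\,\psi(V,U_t)\le I(V;U_t)+\ln2$, which implies the claim. ∎

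### C.5 Proof of Theorem 1(2)

Consider a valid protocol with batch sizes $n_1,\dots,n_R$ and total $N$. We may pad it so that $N\ge d^2$, because the bound to be proved is much larger than $d^2$. Put
$$\gamma=N\lambda/d^{5/2},\qquad Q=\sqrt d/\tau^2 .$$
Let $I_j$ be the mutual information between $V$ and the first $j$ batches, with $I_0=0$. Define
$$\Phi_j=\sum_{i\le j}\frac{n_i}N\Big(1+\frac{I_{i-1}}d\Big).$$

By Lemma 6 and data processing, the sum of $\mathbb E\|x_t\|^2$ over the first $j$ batches is $O(\lambda N\Phi_j/d)$. Lemma 4 therefore gives
$$\gamma\,\Phi_R\gtrsim Q.\tag{13}$$
Equation (12) and the two bounds of Lemma 5 give
$$\frac{I_j}d\lesssim\gamma\sqrt d,\qquad\frac{I_j}d\le C\gamma^2\,\Phi_j .\tag{14}$$
The second inequality implies
$$\Phi_j\le\Big(1+C\gamma^2\frac{n_j}N\Big)\Phi_{j-1}+\frac{n_j}N .$$
Since $\Phi_0=0$ and $\sum_jn_j=N$,
$$\Phi_R\le\prod_{j=2}^R\Big(1+C\gamma^2\frac{n_j}N\Big)\le e^{C\gamma^2}.\tag{15}$$
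Combining (13) and (15) gives $\gamma e^{C\gamma^2}\gtrsim\sqrt d$. Hence, for every $R$,
$$\gamma\gtrsim\sqrt n.\tag{16}$$

We now obtain the three terms of $\gamma_R(\tau)$, starting with the last.

*Third term.* Lemma 4 and $\|x_t\|^2\le32\lambda$ give $\gamma\gtrsim1/(\sqrt d\,\tau^2)$.

*Second term.* The first inequality in (14), together with (16), gives $\Phi_R\lesssim\gamma\sqrt d$. Then (13) gives $\gamma\gtrsim1/\tau$.

*First term.* If $R=1$, then $\Phi_1=1$ and (13) is the required bound. If $2\le R\le n$, then $\gamma^2\gtrsim R$ by (16). The arithmetic–geometric mean inequality in (15) gives
$$\Phi_R\le\Big(1+\frac{C\gamma^2}{R-1}\Big)^{R-1}\le\Big(\frac{C'\gamma^2}R\Big)^{R-1}.$$
By (13),
$$\Big(\frac\gamma{\sqrt R}\Big)^{2R-1}\ge\frac{cQ}{\sqrt R\,(C')^{R-1}},$$
and therefore $\gamma\gtrsim\sqrt R\,Q^{1/(2R-1)}$.

If $R>n$, the first term is $\sqrt n\,Q^{1/(2n-1)}$. This is $O(\sqrt n)$ when $\tau\ge2^{-n}$, and $O(1/\tau)$ otherwise. Both cases are already covered. ∎

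### C.6 Proof of Corollary 1

For part 1, the lower bound is Lemma 4 with a fixed state satisfying $\|\sigma\|^2=16\lambda$. For the upper bound, run Steps 1 and 4 with $M_{R-1}=\sigma/\|\sigma\|$, and use (7) with $\phi_{R-1}=1$.

For part 2, the size of the set gives $I(V;U_t)\le d$. Lemma 6 then gives $\mathbb E\|x_t\|^2\lesssim\lambda/d$, and Lemma 4 completes the proof.

For part 3, fix a Hermitian $M$ of unit norm. The function $V\mapsto\langle M,\sigma\rangle/\|\sigma\|$ is centered and $(2/\sqrt d)$-Lipschitz. Facts 2 and 3(b) give
$$\mathbb E\langle\hat M,\sigma\rangle^2/\|\sigma\|^2\lesssim\big(1+I(V;\mathcal T_N)\big)/d^2 .$$
By (12) and the first bound in Lemma 5, $I(V;\mathcal T_N)\lesssim\lambda N/d$. ∎

## Appendix D. Low-rank states: proof of Theorem 2

### D.1 The adaptive protocol

The rank bound gives $\|\sigma\|^2\ge1/r-1/d\ge3/(4r)$. Run the algorithm of Sec. 3.2 with $R=n$, $\tau=1/4$ and $\lambda=3\chi/(4r)$. It uses $O(\sqrt n\,d^{5/2}r/\chi)$ shots and succeeds with probability at least $0.8$.

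Let $W$ be $W^{(R-1)}$ normalized to unit norm, and put $\theta=\langle G,W\rangle$. On success, (6) shows that $G$ lies within $\|G\|/2$ of the line spanned by $W$. Hence $\theta^2\ge\frac34\|G\|^2\ge\chi/4$.

Take $N'=\lceil Cd^2r^2/(\chi\epsilon^2)\rceil$ further Haar shots, which can be placed in the first round. For a unit vector $v$, Lemma 2 shows that $\langle v|X(W)|v\rangle$ has mean $\theta\langle v|\sigma|v\rangle$ and variance $O(d)$.

Apply the median of means with $O(d)$ blocks to every $v$ in a $\frac14$-net of the unit sphere, of size at most $9^{2d}$. With probability at least $0.99$, all the estimates are accurate to $\delta=O(d/\sqrt{N'})$.

Choose a real multiple $H$ of a state of rank at most $r$ such that $\langle v|H^0|v\rangle$ is within $\delta$ of the estimate for every $v$ in the net. The matrix $\theta\rho$ is one such choice. For $D=H-\theta\rho$, the net bound gives $\|D^0\|_{\rm op}\le4\delta$.

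Since $\operatorname{rank}D\le2r<d$, the matrix $D$ has a zero eigenvalue, so $|\operatorname{Tr}D|/d\le4\delta$. It follows that $\|D\|_{\rm op}\le8\delta$. For a large constant in $N'$,
$$\|D\|_1\le16r\delta\le\epsilon|\theta|/4 .$$
The state $\hat\rho=H/\operatorname{Tr}H$ then satisfies
$$\|\hat\rho-\rho\|_1=\frac{\|D-\rho\operatorname{Tr}D\|_1}{|\theta+\operatorname{Tr}D|}\le\epsilon .\qquad∎$$

### D.2 The one-round lower bound

Use the detector of Appendix C.1. Let $\rho=VP_0V^\dagger/r$, where $P_0$ is a fixed projector of rank $r$ and $V$ is Haar-random. Let the protocol use $N$ shots. After its randomness is fixed, the $U_t$ are constants.

*Information required.* Suppose a trace-norm ball of radius $1/4$ contains a state $P'/r$ of this ensemble. Every state of the ensemble in that ball satisfies $\operatorname{Tr}(P'\rho)\ge3/4$, that is, $\|P'VP_0\|\ge\sqrt{3r}/2$.

The function $V\mapsto\|P'VP_0\|$ is $1$-Lipschitz, with mean at most $r/\sqrt d\le\sqrt r/2$. By Fact 2, the ball has prior probability at most $e^{-cdr}$. Fact 3(c) gives
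$$I(V;\mathcal T_N)\gtrsim dr .\tag{17}$$

*Information available.* Under $V\mapsto e^{itH}V$, the derivative of $\sigma$ at $t=0$ is $i[H,\rho]$. Facts 2 and 3(a), equation (9) and Jensen's inequality give
$$I(V;\mathcal T_N)\lesssim\frac1d\,\mathbb E\|[\rho,Z]\|^2\lesssim\frac1d\,\mathbb E\|\rho Z\|^2 .$$
Given $V$ and $b$, the shots are independent. By (8), the terms of $\rho Z$ belonging to different unordered pairs $\{s,t\}$ are orthogonal in expectation. Each pair has $k_s=k_t$ with probability $1/K$.

Since $\rho^2=\rho/r$,
$$\|\rho L_t^*\Theta_kx_s\|^2\le\frac1r\sum_{j,z}(U_t\rho U_t^\dagger)_{(j,z),(j,z)}\;x_{s,j}^2 .$$
By Fact 1, each diagonal entry here has second moment $O(d^{-2})$, and $\mathbb E\,x_{s,j}^4=O(d^{-4}r^{-2})$. By the Cauchy–Schwarz inequality, the right side has expectation $O(d^{-2}r^{-2})$. Therefore
$$I(V;\mathcal T_N)\lesssim\frac1d\cdot\frac{N^2}K\cdot\frac1{d^2r^2}\lesssim\frac{N^2}{d^4r^2}.$$
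Together with (17), this gives $N\gtrsim d^{5/2}r^{3/2}$. ∎
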